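# Mean Field Variational Inference can Barely Underestimate In-Sample Predictive Variance under Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian linear regression with a spherical Gaussian prior, Mean Field Variational Inference (MFVI) is known to overestimate the predictive variance averaged over the training inputs. We find the sharp form of this result without conjugacy. Let $V$ and $V^*$ be the exact and MFVI predictive variances, and let $B$ be the squared difference of the two predictive means, all averaged over the training inputs. For every product of log-concave priors, every design and every response, we prove
$$V^*\ \ge\ B+V/C_*,\qquad 1.15<C_*\le 37/32=1.15625,$$
where $C_*$ is an explicit constant. The constant can be replaced by $1$ when the two predictive means agree, or when the fitted factors have no skewness. Each of these cases contains the Gaussian theorem. In general nothing better is true: the attainable values of $(V/V^*,B/V^*)$ are dense in the triangle that the inequality defines.

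## 1. Introduction

Variational inference replaces an intractable posterior $p(\theta|\mathcal D)$ by the member of a simpler family that is closest in reverse KL divergence. In MFVI the family consists of product distributions. The result is usually too narrow in parameter space (Margossian and Saul, 2023).

Odgers, Riegler, Swaroop and Fortuin (2026, Theorem 3.7) showed that predictions behave differently. In Bayesian Linear Regression (BLR) with a spherical Gaussian prior, the MFVI predictive variance, averaged over the training inputs, is at least the exact one. Their proof uses closed forms for both posteriors. Variational inference is mostly used when there is no closed form, as with Laplace, elastic net, logistic, uniform or sign-constrained priors. Our main result, Theorem 3.7, covers all of these, with no condition on the design, the dimension or the responses.

**Illustrative example.** Take one observation with $x=(1,-1)$, $y=0$ and unit noise. Give the two weights independent exponential priors of rate $\sqrt{2/\pi}$. Both MFVI factors are then standard half-normal. MFVI now gets the mean of each weight wrong, reporting $0.80$ instead of $0.91$. It still overestimates the variance of $\theta^\top x$, reporting $0.73$ instead of $0.55$. With many weights, however, exponential priors can reverse this ordering. We determine exactly how large the reversal can be.

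**An error bound without the exact posterior.** Our inequality also controls the MFVI mean. On the training inputs, its mean squared distance from the exact predictive mean never exceeds the variance that MFVI itself reports.

**Contributions.**

- For every log-concave product prior, we show that the best product approximation with the correct mean overestimates the in-sample predictive variance (Theorem 3.4).
- For the unconstrained MFVI optimum, we prove $V^*\ge B+V/C$. The constant $C$ is at most $C_*$, and it equals $1$ for Gaussian priors (Theorem 3.7).
- We show that the coefficients of $B$ and $V$ are both optimal (Theorem 5.1). We also show that no constant works for general product priors, for correlated priors, or for factors forced to be Gaussian (Proposition 5.2).

## 2. Related Work

**Predictive variance of MFVI.** The closest work is Odgers et al. (2026), whose question and averaging distribution we adopt. Harvey, Pleiss and Hughes (2026) reprove their theorem using the Schur–Horn theorem and extend it to a low-rank plus diagonal family. Both papers require a Gaussian prior, and both overestimation theorems follow from Theorem 3.4. Coker et al. (2022) and Zhang and Randrianarisoa (2026) study the reversion of MFVI predictions to the prior in wide networks.

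**MFVI with non-Gaussian priors.** Mukherjee and Sen (2022) and Lacker, Mukherjee and Yeung (2022) give conditions under which MFVI approximates the log evidence to leading order. Their conditions ask the off-diagonal part of $X^\top X$ to be small. Qiu (2023) shows that MFVI can be inaccurate and overconfident in proportional asymptotics. Lee, Deb and Mukherjee (2025) obtain limit laws for projections of the posterior at low signal-to-noise ratio, and compare them with MFVI. Our bounds are non-asymptotic and hold when MFVI is far from the posterior. We know of no earlier comparison of predictive variances for non-Gaussian priors and arbitrary designs.

**One-dimensional inequalities.** We compare densities by counting sign changes, a method that goes back to Karlin and Novikoff (1963). Eskenazis, Nayar and Tkocz (2018) apply it to log-concave moment problems. Our third-moment bound is a strongly log-concave analogue of the skewness bound of Bubeck and Eldan (2015). The second-order expansion of Lemma 3.3 at a symmetric factor is the one-dimensional case of the variance inequality behind the (B) theorem of Cordero-Erausquin, Fradelizi and Maurey (2004). Our extremal examples are analysed by a standard relative entropy argument for asymptotic independence (Csiszár, 1984).

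## 3. MFVI Variance Controls the Exact Predictions for Log-Concave Priors

**Problem Statement.** The model is $y=\theta^\top x+\epsilon$ with $\theta\in\mathbb R^P$ and $\epsilon\sim N(0,\sigma^2)$. The data $\mathcal D=\{X\in\mathbb R^{N\times P},Y\in\mathbb R^N\}$ are arbitrary, with $X\neq0$. We write $\hat p$ for the empirical distribution of the rows of $X$. The prior is $\prod_j\pi_j(\theta_j)$, where each $\pi_j$ is a log-concave probability density on $\mathbb R$. The $\pi_j$ need not be equal, symmetric, smooth or of full support.

**True Posterior.** The exact posterior has mean $\mu$ and covariance $\Sigma$. We put $V=\mathbb E_{x\sim\hat p}[x^\top\Sigma x]$.

**The variational posterior.** The MFVI posterior $q^*$ minimises $D_{KL}(q\,\|\,p(\cdot|\mathcal D))$ over all product distributions. It has mean $m^*$ and covariance $S^*$. We put
$$V^*=\mathbb E_{x\sim\hat p}[x^\top S^*x],\qquad B=\mathbb E_{x\sim\hat p}\big[(x^\top m^*-x^\top\mu)^2\big].$$

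Zero columns of $X$ play no role and are deleted. Replacing $Y$ by $Y/\sigma$ and $\theta_j$ by $\|X_{\cdot j}\|\theta_j/\sigma$ preserves our assumptions and divides $V$, $V^*$ and $B$ by $\sigma^2$. We may therefore assume that $\sigma=1$ and that $G=X^\top X$ has unit diagonal. Then
$$NV=\operatorname{Tr}(G\Sigma),\qquad NV^*=\operatorname{Tr}(S^*),\qquad NB=(\mu-m^*)^\top G(\mu-m^*).\tag{1}$$

For a log-concave density $\pi$ on $\mathbb R$ and $a\in\mathbb R$, define
$$q_a(t)\propto\pi(t)\,e^{at-t^2/2}.$$
Let $m(a)$, $v(a)$ and $\kappa(a)$ be its mean, variance and third central moment, and let $\lambda(a)=m(a)-a$. Then $m'=v$, $v'=\kappa$ and $\lambda'=v-1$. Since $0<v<1$ (Appendix A.1), $m$ is strictly increasing and $\lambda$ is strictly decreasing. A subscript $j$ means that $\pi=\pi_j$.

**Lemma 3.1 (Optimal variational factors).** *The equations*
$$\lambda_j(a_j)=(Gm^*-X^\top Y)_j,\qquad m_j^*=m_j(a_j),\qquad j=1,\dots,P,\tag{2}$$
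*have exactly one solution, and $q^*=\prod_jq_{j,a_j}$. Among product distributions with mean $\mu$, the KL divergence is minimised by $q^\dagger=\prod_jq_{j,a_j^\dagger}$, where $m_j(a_j^\dagger)=\mu_j$.*

These are the usual mean field equations. We write $V^\dagger$ for the in-sample predictive variance of $q^\dagger$. For a Gaussian prior, $q^*=q^\dagger$ is the Gaussian MFVI posterior studied by Odgers et al.

### 3.1 Comparing MFVI and Exact Predictions

We first split the exact predictive variance into one term per weight. We then compare each term with the variance of a variational factor, which settles the case of a correct mean. Finally, we bound the effect of an incorrect mean. The remaining proofs are in Appendix A.

**The exact predictive variance is determined by one-dimensional marginals.** The trace $\operatorname{Tr}(G\Sigma)$ involves every posterior correlation, but it can be computed one weight at a time.

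**Lemma 3.2 (Exact marginals).** *The posterior density of $\theta_j$ is proportional to $\pi_je^{-h_j}$, where $h_j\in C^2(\mathbb R)$, $h_j\ge0$ and $0\le h_j''\le1$. Under the posterior,*
$$\mathbb E[h_j'(\theta_j)]=(G\mu-X^\top Y)_j,\qquad \operatorname{Cov}(\theta_j,h_j'(\theta_j))=(G\Sigma)_{jj}.$$

**Each exact marginal can be compared with every variational factor.** The next lemma is our main tool. It rests on the fact that the ratio of an exact marginal to any $q_a$ is convex.

**Lemma 3.3 (Comparison).** *Let $\pi$ be a log-concave density. Let $h\in C^2(\mathbb R)$ satisfy $h\ge0$ and $0\le h''\le1$, and let $\rho\propto\pi e^{-h}$. For $a\in\mathbb R$, put*
$$c=\operatorname{Cov}_\rho(t,h'(t)),\qquad d=\mathbb E_\rho[t]-m(a),\qquad b=\mathbb E_\rho[h'(t)]-\lambda(a).$$
*Then $c\ge0$ and, with $v=v(a)$ and $\kappa=\kappa(a)$,*
$$v-c-db\ \ge\ \max\Big\{\frac{\kappa b}{1-v},\ -\frac{\kappa d}{v}\Big\}.\tag{3}$$
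*In particular, $c+db\le v$ whenever $db\ge0$.*

Apply these definitions to the $j$th marginal, with $a=a_j$ from (2). Lemmas 3.1 and 3.2 give $d_j=(\mu-m^*)_j$ and $b_j=(G(\mu-m^*))_j$. Writing $v_j^*=v_j(a_j)$, equation (1) becomes
$$NV=\sum_jc_j,\qquad NV^*=\sum_jv_j^*,\qquad NB=\sum_jd_jb_j.\tag{4}$$

**With the correct mean, MFVI overestimates predictive variance.**

**Theorem 3.4.** *For every log-concave product prior and all data, $V^\dagger\ge V$. Moreover, $V^*\ge V$ whenever $Xm^*=X\mu$.*

*Proof.* At $a=a_j^\dagger$ we have $d=0$, so Lemma 3.3 gives $c_j\le v_j(a_j^\dagger)$. If $Xm^*=X\mu$, then every $b_j$ vanishes, so $c_j\le v_j^*$. Sum over $j$. ∎

The first claim extends to partly factorised approximations. Fix a set $K$ of weights and keep their exact joint marginal. Given $\theta_K$, the other weights follow a BLR posterior with response $Y-X_K\theta_K$. Replace this conditional by its own $q^\dagger$. Conditional means are unchanged, so by the law of total variance the in-sample variance is again at least $V$. For a Gaussian prior, this is the low-rank plus diagonal theorem of Harvey et al. (2026).

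**Truncated Gaussians are the most sensitive to an incorrect mean.** For a non-Gaussian prior, the variance of $q_a$ changes when its mean moves. Let $\tau_s$ be $N(s,1)$ conditioned to be positive. With $\varphi$ and $\Phi$ the standard normal density and distribution function, its mean $M$ and variance $U$ are given by
$$\Lambda(s)=\frac{\varphi(s)}{\Phi(s)},\qquad M(s)=s+\Lambda(s),\qquad U(s)=1-\Lambda(s)M(s).$$
Define
$$C_*=\sup_{s<s'}\ \frac{U(s')}{U(s)+\big(M(s')-M(s)\big)\big(\Lambda(s)-\Lambda(s')\big)}.\tag{5}$$

**Lemma 3.5 (Variance under a change of tilt).** *For every log-concave density $\pi$ and all $a,a'\in\mathbb R$,*
$$v(a')\le C_*\Big(v(a)+|m(a')-m(a)|\,|\lambda(a')-\lambda(a)|\Big).$$

**Lemma 3.6 (Size of the constant).** $1.15<C_*\le37/32$.

**MFVI variance covers its own bias and most of the exact variance.** We measure the skewness of the fitted factors by
$$\gamma=\max_j\frac{|\kappa_j(a_j)|}{v_j^*\sqrt{1-v_j^*}}.$$
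This quantity can be computed without the exact posterior.

**Theorem 3.7.** *For every log-concave product prior and all data,*
$$V^*\ \ge\ B+\frac VC,\qquad C=\min\Big\{C_*,\ 1+\frac\gamma2\Big\}.\tag{6}$$

Gaussian priors give $\gamma=0$, so (6) contains the main theorem of Odgers et al. For every other log-concave product prior, MFVI retains at least $32/37>86\%$ of the exact variance, even after $B$ is subtracted.

A log-concave law satisfies $|\kappa|\le2v^{3/2}$ (Bubeck and Eldan, 2015). Hence $C\le1+\max_j\sqrt{v_j^*/(1-v_j^*)}$. The constant therefore tends to $1$ in wide models in which all the $v_j^*$ tend to zero.

## 4. MFVI Predictions Never Need Much Warming In-Sample

Odgers et al. correct MFVI by multiplying its covariance by a temperature $T$. For a Gaussian prior this is MFVI for the cold posterior. For other priors, we regard it simply as a rescaling of $q^*$ about its mean. The rescaled variance equals the posterior expected squared error of the MFVI prediction when $T=(V+B)/V^*$.

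**Corollary 4.1.** *For every log-concave product prior and all data, $B\le V^*$ and*
$$\mathbb E_{x\sim\hat p}\,\mathbb E\big[(x^\top\theta-x^\top m^*)^2\,\big|\,\mathcal D\big]=V+B\le C_*V^*.$$

Both bounds follow from (6), since $C_*\ge1$. Thus the calibrating temperature is below $1.16$. The next section shows that it can approach $C_*$, and also that it can approach zero.

## 5. Extremal Examples

### 5.1 Pathological example: exponential priors

**Theorem 5.1.** *The closure of the set of pairs $(V/V^*,B/V^*)$, taken over all dimensions, data sets and log-concave product priors, is the triangle with vertices $(0,0)$, $(C_*,0)$ and $(0,1)$. The last two vertices are approached with shifted exponential priors.*

In particular, $V^*\ge V$ is false for general log-concave priors, and $C_*$ is the best constant in $V\le C_*V^*$.

The construction has two groups of weights. In the second group the features are almost collinear, and MFVI misplaces the mean. A weak coupling passes this error to the first group, whose features are almost orthogonal. There the exact marginals approach translates of $\tau_{s'}$, while MFVI reports translates of $\tau_s$.

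### 5.2 The assumptions are needed

**Proposition 5.2.** *The ratio $V/V^*$ is unbounded in each of the following settings:*

1. *product priors that are not log-concave;*
2. *Gaussian priors that are not products;*
3. *log-concave product priors, when the variational factors are restricted to be Gaussian.*

## 6. Conclusion

The overestimation of in-sample predictive variance by MFVI does not depend on conjugacy. It holds for every log-concave product prior when the mean is correct. An incorrect mean can reverse it, by a factor of at most $C_*\approx1.15$, and this factor is sharp. Like the Gaussian theorem, our results concern a Gaussian likelihood and the empirical distribution of the inputs. We make no claim about fresh test inputs or other likelihoods.

## References

- S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.
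- B. Coker, W. Bruinsma, D. Burt, W. Pan and F. Doshi-Velez. Wide mean-field Bayesian neural networks ignore the data. AISTATS, 2022.
- D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. J. Funct. Anal., 2004.
- I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. Ann. Probab., 1984.
- A. Eskenazis, P. Nayar and T. Tkocz. Sharp comparison of moments and the log-concave moment problem. Adv. Math., 2018.
- E. Harvey, G. Pleiss and M. C. Hughes. Occam's razor is only as sharp as your ELBO. arXiv:2604.25984, 2026.
- S. Karlin and A. Novikoff. Generalized convex inequalities. Pacific J. Math., 1963.
- D. Lacker, S. Mukherjee and L. C. Yeung. Mean field approximations via log-concavity. arXiv:2206.01260, 2022.
- S. Lee, N. Deb and S. Mukherjee. CLT in high-dimensional Bayesian linear regression with low SNR. arXiv:2507.23285, 2025.
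- C. C. Margossian and L. K. Saul. The shrinkage-delinkage trade-off: an analysis of factorized Gaussian approximations for variational inference. UAI, 2023.
- S. Mukherjee and S. Sen. Variational inference in high-dimensional linear regression. JMLR, 2022.
- J. Odgers, B. Riegler, S. Swaroop and V. Fortuin. Gaussian mean field variational inference can overestimate predictive variance. ICML, 2026. arXiv:2606.25745.
- A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math., 1973.
- J. Qiu. Sub-optimality of the naive mean field approximation for proportional high-dimensional linear regression. arXiv:2310.09931, 2023.
- M. R. Sampford. Some inequalities on Mill's ratio and related functions. Ann. Math. Statist., 1953.
- I. Zhang and T. Randrianarisoa. The impact of likelihood tempering on the limiting predictive moments of variational Bayesian linear neural networks. arXiv:2610.09132, 2026.

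## Appendix A. Proofs of Results

### A.1 Sign changes

We say that $f$ has *sign pattern* $(+,-,+)$ if $\mathbb R$ splits into three consecutive intervals, possibly empty, on which $f\ge0$, $f\le0$ and $f\ge0$. Longer patterns are defined in the same way. The following lemma is classical. All integrals in it are assumed to converge absolutely.

**Lemma A.1.** *Suppose that $\int f=\int tf=0$.*

1. *If $f$ has pattern $(+,-,+)$, then $\int\phi f\ge0$ for convex $\phi:\mathbb R\to\mathbb R$. For $\phi(t)=t^2$, the inequality is strict unless $f=0$ a.e.*
2. *If $\int t^2f=0$ and $f$ has pattern $(+,-,+,-)$, then $\int t^3f\le0$.*

*Proof.* Suppose that one of the intervals has empty interior. Then $Qf\ge0$ a.e. for some nonzero polynomial $Q$, of degree at most $1$ in case 1 and at most $2$ in case 2. Since $\int Qf=0$, we get $f=0$ a.e.

Otherwise, let $t_1<t_2\,(<t_3)$ be the division points. In case 1, let $l$ be the affine function that agrees with $\phi$ at $t_1$ and $t_2$. Then $(\phi-l)f\ge0$ and $\int lf=0$. For $\phi=t^2$, the function $\phi-l$ vanishes only at $t_1$ and $t_2$. In case 2, integrate $(t-t_1)(t-t_2)(t-t_3)f\le0$. ∎

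We record two known consequences.

*The bound $v(a)<1$.* The ratio of $q_a$ to the density of $N(m(a),1)$ is log-concave, so it is at least $1$ exactly on an interval. Hence the Gaussian density minus $q_a$ has pattern $(+,-,+)$. The two densities differ, since otherwise $\pi$ would be an exponential function on all of $\mathbb R$. Lemma A.1 gives $v(a)<1$.

*Monotonicity of $U$* (Sampford, 1953). Comparing $\tau_s$ in the same way with the exponential law of mean $M(s)$ gives $U<M^2$. Differentiation gives
$$M'=U,\qquad\Lambda'=U-1=-\Lambda M,\qquad U'=\Lambda(M^2-U)>0,$$
and $U'(s)$ is the third central moment of $\tau_s$. Clearly $U\to1$ as $s\to\infty$. For $s<0$ and $Z\sim\tau_s$, the variable $|s|Z$ has density proportional to $e^{-t-t^2/(2s^2)}$ on $t>0$. Therefore
$$M=|s|^{-1}\big(1+O(s^{-2})\big),\qquad U=s^{-2}\big(1+O(s^{-2})\big)\qquad(s\to-\infty).\tag{7}$$
So $U$ is an increasing diffeomorphism from $\mathbb R$ onto $(0,1)$.

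### A.2 Optimal variational factors

*Proof of Lemma 3.1.* Let $L(\theta)=\frac12\|Y-X\theta\|^2$. Up to a constant, the objective is
$$\sum_jD_{KL}(q_j\|\pi_j)+\mathbb E_qL.$$
It is finite at the prior. Product measures form a weakly closed set, and the KL divergence has weakly compact sublevel sets, so a minimiser exists. If $\mathbb E_qL<\infty$, then each $q_j$ has a finite second moment, because the weights are independent and no column of $X$ vanishes.

Fix all factors of a minimiser except $q_j$. Up to a constant, the objective is then $D_{KL}(q_j\|q_{j,a_j})$, where
$$a_j=(X^\top Y)_j-\sum_{i\ne j}G_{ji}m_i^*.$$
Hence $q_j=q_{j,a_j}$. Since $G_{jj}=1$, this is (2).

If $(a,m^*)$ and $(\tilde a,\tilde m)$ both solve (2), then
$$\sum_j\big(m_j(a_j)-m_j(\tilde a_j)\big)\big(\lambda_j(a_j)-\lambda_j(\tilde a_j)\big)=(m^*-\tilde m)^\top G(m^*-\tilde m)\ge0.$$
Each term with $a_j\ne\tilde a_j$ is negative, so $a=\tilde a$.

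Finally, $m_j(a)$ tends to the endpoints of the support of $\pi_j$ as $a\to\pm\infty$, and $\mu_j$ lies strictly between them. So $a_j^\dagger$ exists. On product distributions with mean $\mu$, the objective equals $\sum_jD_{KL}(q_j\|q_{j,a_j^\dagger})$ plus a constant. ∎

### A.3 The exact predictive variance is determined by one-dimensional marginals

*Proof of Lemma 3.2.* Define
$$e^{-h_j(\theta_j)}=\int e^{-L(\theta)}\prod_{i\ne j}\pi_i(\theta_i)\,d\theta_i.$$
Since $L\ge0$, we have $h_j\ge0$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $h_j$ is convex.

We have $\partial_j^2L=1$ and $|\partial_jL|\le\sqrt{2L}$. The first two derivatives of $e^{-L}$ in $\theta_j$ are therefore bounded, and we may differentiate under the integral:
$$h_j'(t)=\mathbb E[\partial_jL\mid\theta_j=t],\qquad h_j''(t)=1-\operatorname{Var}(\partial_jL\mid\theta_j=t)\le1.$$
Here the conditional law is the normalised integrand, which is defined for every $t$. Both identities now follow from $\partial_jL=(G\theta-X^\top Y)_j$ and the tower property. ∎

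### A.4 Each exact marginal can be compared with every variational factor

*Proof of Lemma 3.3.* We have $c\ge0$ because $h'$ is nondecreasing.

*Reduction.* Write $\pi=e^{-W}$ with $W$ convex and lower semicontinuous. Integrability gives $W(t)\ge\delta|t|-K$ for some $\delta>0$ and $K$. For $n\ge\delta$, the functions
$$W_n(t)=\inf_u\{W(u)+n|t-u|\}$$
are convex and Lipschitz, obey the same lower bound, and increase to $W$. Since $h\ge0$ and $h'$ grows at most linearly, all the moments in (3) converge by dominated convergence. The limiting $v$ lies in $(0,1)$. We may thus assume that $W$ is Lipschitz. Let $W'$ be its right derivative.

*Integration by parts.* Put $z=t-m(a)$ and $\xi=W'(t)+\lambda(a)$. Both are nondecreasing in $t$, and almost everywhere
$$-(\log q_a)'=\xi+z,\qquad-(\log\rho)'=\xi+h'-\lambda(a).$$
Integrate by parts against $1,z,z^2$ under $q_a$, and against $1,z$ under $\rho$. This gives
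$$\mathbb E_{q_a}\xi=0,\qquad\mathbb E_{q_a}[z\xi]=1-v,\qquad\mathbb E_{q_a}[z^2\xi]=-\kappa,$$
$$\mathbb E_\rho\xi=-b,\qquad\mathbb E_\rho[z\xi]=1-c-db.$$

*A test function.* Let $(\alpha,\beta)$ be either $(0,\kappa/(1-v))$ or $(-\kappa/v,0)$, and set
$$f=(z+\beta)(\xi-\alpha)-(1-v).$$
Since $\alpha\beta=0$, in both cases
$$\mathbb E_{q_a}f=0,\qquad\mathbb E_{q_a}[zf]=-\kappa-\alpha v+\beta(1-v)=0.$$

Suppose that $f(t)>0$. As $1-v>0$, the factors $z+\beta$ and $\xi-\alpha$ have the same strict sign at $t$. If both are positive, monotonicity gives $f>0$ on $[t,\infty)$. If both are negative, it gives $f>0$ on $(-\infty,t]$. So $fq_a$ has pattern $(+,-,+)$.

The ratio $\rho/q_a\propto\exp(t^2/2-at-h(t))$ is log-convex because $h''\le1$, and hence it is convex. Lemma A.1 gives
$$0\le\int\frac{\rho}{q_a}\,fq_a=\mathbb E_\rho f=v-c-db-\alpha d-\beta b.$$
The two choices of $(\alpha,\beta)$ prove (3).

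The product of the two entries of the maximum in (3) is $-\kappa^2db/(v(1-v))$. If $db\ge0$, one of the entries is therefore nonnegative. This proves the last claim. ∎

### A.5 Truncated Gaussians are the most sensitive to an incorrect mean

*Proof of Lemma 3.5.* Put $\omega(a)=U^{-1}(v(a))$. Let $r$ be the translate of $\tau_{\omega(a)}$ with mean $m(a)$, and let $(t_1,\infty)$ be the set where it is positive. Then $q_a$ and $r$ have the same moments of orders $0$, $1$ and $2$.

To the left of $t_1$ we have $q_a-r\ge0$. To the right of $t_1$ the ratio $q_a/r$ is log-concave, so the set where $q_a\ge r$ is an interval. Thus $q_a-r$ has pattern $(+,-,+,-)$, and Lemma A.1 gives $\kappa(a)\le U'(\omega(a))$. Reflecting $q_a$ gives the same bound for $-\kappa(a)$. Since $\omega'=\kappa/U'(\omega)$, we conclude that $|\omega'|\le1$.

Letting $s'\downarrow s$ in (5) shows that $C_*\ge1$, so the lemma is trivial if $v(a')\le v(a)$. Otherwise $s=\omega(a)<s'=\omega(a')$. With $J$ the interval between $a$ and $a'$,
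$$|m(a')-m(a)|=\int_JU(\omega)\ge\Big|\int_JU(\omega)\,\omega'\Big|=M(s')-M(s),$$
$$|\lambda(a')-\lambda(a)|=\int_J\big(1-U(\omega)\big)\ge\Big|\int_J\big(1-U(\omega)\big)\,\omega'\Big|=\Lambda(s)-\Lambda(s').$$
As $v(a)=U(s)$ and $v(a')=U(s')$, the claim follows from (5). ∎

*Proof of Lemma 3.6.* For the lower bound, take $s=0.3$ and $s'=0.8$. Then $\Lambda(s)\approx0.617221$ and $\Lambda(s')\approx0.367561$, so $U(s)<0.43388$ and $U(s')>0.57084$. The two factors in the denominator of (5) sum to $1/2$, so their product is at most $1/16$. Hence $C_*>0.57084/0.49638>1.15$.

For the upper bound, we first show that
$$k:=\frac{(U')^2}{U^2(1-U)}\le\frac58.\tag{8}$$
Put $R=M^2/U-1>0$. The formulas of Appendix A.1 give
$$MU'=U(1-U)R,\qquad MR'=(1+R)\big(2U-(1-U)R\big),$$
$$k=\frac{(1-U)R^2}{M^2}=\frac{(1-U)R^2}{U(1+R)}.$$
As $s\to\infty$, the factor $1-U$ decays faster than any power of $s$, so $k\to0$. As $s\to-\infty$, (7) gives $R=O(s^{-2})$, and again $k\to0$. So $k$ attains its maximum at a critical point. Differentiating,
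$$MR\,(\log k)'=U(R+2)^2-2R(1+R).$$
At a critical point we therefore have $U=2R(1+R)/(R+2)^2$, and
$$k=\frac{R(4+2R-R^2)}{2(1+R)^2}=\frac58-\frac{(R-1)^2(4R+5)}{8(1+R)^2}.$$
This proves (8).

By the Cauchy–Schwarz inequality and (8), the product in (5) satisfies
$$\int_s^{s'}U\int_s^{s'}(1-U)\ge\Big(\int_s^{s'}\sqrt{U(1-U)}\Big)^2\ge\frac85\Big(\int_s^{s'}\frac{U'}{\sqrt U}\Big)^2=\frac{32}5\Big(\sqrt{U(s')}-\sqrt{U(s)}\Big)^2.$$
Now apply $(x+y)^2\le\frac{37}{32}\big(x^2+\frac{32}5y^2\big)$ with $x=\sqrt{U(s)}$ and $x+y=\sqrt{U(s')}$. ∎

### A.6 MFVI variance covers its own bias and most of the exact variance

*Proof of Theorem 3.7.* By (4), it suffices to prove
$$c_j\le C\,(v_j^*-d_jb_j)\qquad\text{for every }j.\tag{9}$$
Fix $j$ and drop the subscript. If $db\ge0$, Lemma 3.3 gives $0\le c\le v-db$, and (9) follows because $C\ge1$. Assume from now on that $db<0$.

*The constant $1+\gamma/2$.* The product of the two entries of the maximum in (3) lies in $[0,\gamma^2v|db|]$. One entry therefore has absolute value at most $\gamma\sqrt{v|db|}$. Hence
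$$c\le v+|db|+\gamma\sqrt{v|db|}\le(1+\gamma/2)(v+|db|).$$

*The constant $C_*$.* Suppose that $d>0>b$. Regard $d$ and $b$ as functions of the tilt, and increase the tilt from $a$. Then $d$ decreases, $b$ increases, and $d-b$ decreases at unit rate. So there is a first $a'>a$ at which one of them vanishes. In terms of the original values of $d$ and $b$,
$$|m(a')-m(a)|\le|d|,\qquad|\lambda(a')-\lambda(a)|\le|b|.$$
If instead $d<0<b$, decreasing the tilt gives an $a'<a$ with the same properties.

The quantity $c$ does not depend on the tilt, so Lemma 3.3 at $a'$ gives $c\le v(a')$. By Lemma 3.5, $c\le C_*(v(a)+|db|)$. This proves (9). ∎

### A.7 Pathological example: exponential priors

*Proof of Theorem 5.1.* By Theorem 3.7, all pairs lie in the triangle. Under a block-diagonal combination of models, each of $NV$, $NV^*$ and $NB$ adds. By taking many copies of each block, we see that the closure of the set of pairs is convex. It remains to approach the three vertices.

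For $(0,0)$, take the prior $N(0,I_P)$ and the single input $(1,\dots,1)$. Then $V=P/(P+1)$, $V^*=P/2$ and $B=0$. Let $P\to\infty$.

**Step 1: the model.** Fix $s<s'$, $u\in\mathbb R$ and $\zeta\in(0,1)$. Put $\nu=\sqrt{\Lambda(u)/M(u)}$ and
$$d_1=M(s')-M(s),\qquad\beta_1=\Lambda(s)-\Lambda(s')+(1-\zeta)d_1,$$
$$d_2=1/\nu-M(u),\qquad\beta_2=\nu-\Lambda(u).$$
These four numbers are positive. Moreover, $\eta:=d_2\beta_2=\big(1-\sqrt{1-U(u)}\big)^2$ tends to $1$ as $u\to\infty$.

Fix integers $k_1\ge0$ and $k_2\ge1$ with $k_2\eta>k_1d_1\beta_1$. For even $n\to\infty$, take groups $I_1$ and $I_2$ of $n_1=k_1n$ and $n_2=k_2n$ weights. Put $\Delta=n_2\eta-n_1d_1\beta_1$, which is a positive multiple of $n$. If $k_1=0$, all terms involving $I_1$ are omitted.

Under the prior, $\theta_j+M(s)$ is exponential with rate $\Lambda(s)$ for $j\in I_1$. For $j\in I_2$, $\theta_j+M(u)$ is exponential with rate $\Lambda(u)$. Choose signs $\varepsilon_j=\pm1$, $j\in I_2$, with zero sum, and put
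$$\bar\theta=\frac1{n_1}\sum_{I_1}\theta_j,\qquad D=\sum_{I_2}\varepsilon_j\theta_j,\qquad\ell(\theta)=\beta_2\sum_{I_2}\theta_j-\beta_1\sum_{I_1}\theta_j.$$
Define the symmetric matrix $G$ by
$$\theta^\top G\theta=w_1\sum_{I_1}\theta_j^2-\zeta n_1\bar\theta^2+w_2D^2+\frac{\ell(\theta)^2}\Delta,\tag{10}$$
where $w_1=1+\zeta/n_1-\beta_1^2/\Delta$ and $w_2=1-\beta_2^2/\Delta$. Then $G$ has unit diagonal, and $w_1,w_2=1+O(1/n)$. For large $n$ we have $w_1\ge\zeta$ and $w_2\ge0$, so $G$ is positive semidefinite. Take $X=G^{1/2}$ and $Y=0$.

**Step 2: the MFVI posterior.** The factor $q_{j,0}$ is $\tau_s$ or $\tau_u$, translated to have mean zero. So $a=0$ and $m^*=0$ solve (2). By Lemma 3.1,
$$NV^*=n_1U(s)+n_2U(u)\le n_1U(s)+n_2.\tag{11}$$

**Step 3: the exact posterior.** Write $p$ for the exact posterior. Let $r$ be the product law under which $\theta_j+M(s)\sim\tau_{s'}$ on $I_1$, and $\theta_j+M(u)$ is exponential with rate $\nu$ on $I_2$. Its coordinate means are $d_1$ and $d_2$, so $\mathbb E_r\ell=\Delta$ and $\mathbb E_rD=0$.

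The prior and $r$ have the same support. Up to a constant, the logarithm of their ratio is
$$\tfrac12\sum_{I_1}\theta_j^2-\zeta d_1n_1\bar\theta+\ell(\theta).$$
Subtracting half of (10) and completing squares gives $p\propto re^F$, where
$$F=\frac{\zeta n_1}2(\bar\theta-d_1)^2+\frac{1-w_1}2\sum_{I_1}\theta_j^2-\frac{w_2}2D^2-\frac{(\ell-\Delta)^2}{2\Delta}.$$
We claim that $D_{KL}(p\|r)=o(n)$.

Under $r$, the second and fourth terms of $F$ are bounded in $L^1$, and $D/\sqrt n$ converges to a centred normal law. The first term is nonnegative. So $\liminf_nr(F\ge-\delta n)>0$ for every $\delta>0$, and hence
$$\log\mathbb E_re^F\ge-o(n).$$

The cumulant generating function of $\tau_{s'}$ has second derivative $U(s'+\cdot)<1$. Thus $Z=\sqrt{n_1}(\bar\theta-d_1)$ satisfies $\mathbb E_re^{tZ}\le e^{t^2/2}$ for all $t$. Averaging over $t\sim N(0,\chi)$ gives
$$\mathbb E_re^{\chi Z^2/2}\le(1-\chi)^{-1/2}\qquad(0<\chi<1).$$
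Since $\tau_{s'}$ has Gaussian tails, we also have, for each fixed $K$,
$$\mathbb E_r\exp\Big(\frac Kn\sum_{I_1}\theta_j^2\Big)=\big(1+O(1/n)\big)^{n_1}=O(1).$$
Choose $\epsilon>0$ with $(1+\epsilon)^2\zeta<1$. Drop the last two terms of $F$, which are nonpositive, and apply Hölder's inequality with exponent $1+\epsilon$ on the first. This gives $\mathbb E_re^{(1+\epsilon)F}=O(1)$. By Jensen's inequality,
$$D_{KL}(p\|r)\le\frac1\epsilon\log\mathbb E_p(p/r)^\epsilon=\frac1\epsilon\Big(\log\mathbb E_re^{(1+\epsilon)F}-(1+\epsilon)\log\mathbb E_re^F\Big)\le o(n),$$
which proves the claim.

Because $r$ is a product, $D_{KL}(p\|r)$ is at least the sum of the marginal divergences over any disjoint blocks of coordinates. The posterior is invariant under permutations of $I_1$. It is also invariant under permutations of $I_2$ that preserve all signs or reverse all signs, and these act transitively on $I_2$. So the marginal divergence of a pair in $I_1$, or of a single weight in $I_2$, tends to zero. By Pinsker's inequality, these marginals converge in total variation to those of $r$. Expectations of functions that are bounded below are lower semicontinuous under this convergence. Therefore
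$$\liminf_n\tfrac12\mathbb E_p(\theta_i-\theta_j)^2\ge U(s')\quad(i\ne j\in I_1),\qquad\liminf_n\mu_j\ge d_2\quad(j\in I_2).\tag{12}$$

**Step 4: the vertex $(C_*,0)$.** Let $k_1\ge1$. By (10), $\theta^\top G\theta\ge w_1\sum_{I_1}(\theta_j-\bar\theta)^2$. Exchangeability on $I_1$ then gives
$$NV\ge w_1(n_1-1)\cdot\tfrac12\mathbb E_p(\theta_i-\theta_j)^2.$$
With (11) and (12),
$$\liminf_n\frac V{V^*}\ge\frac{U(s')}{U(s)+k_2/k_1}.$$
Let $k_2/k_1\downarrow d_1\beta_1/\eta$, then $u\to\infty$ and $\zeta\to1$. The right side tends to the ratio in (5). So $V/V^*$ comes arbitrarily close to $C_*$, and (6) then forces $B/V^*\to0$.

**Step 5: the vertex $(0,1)$.** Let $k_1=0$, so that $\Delta=n_2d_2\beta_2$. Since $m^*=0$, we have $NB\ge\ell(\mu)^2/\Delta$. By (11) and (12), $\liminf_nB/V^*\ge\eta$. Letting $u\to\infty$ brings $B/V^*$ arbitrarily close to $1$, and (6) then forces $V/V^*\to0$. ∎

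### A.8 The assumptions are needed

*Proof of Proposition 5.2.* In all three examples, $\sigma=1$ and $Y=0$.

1. Let $\theta_1,\theta_2$ be independent and uniform on $\{-R,R\}$. Let $G_{11}=G_{22}=1$ and $G_{12}=1/2$. Then $\mu=0$ and $\theta^\top G\theta\ge R^2$, so $NV\ge R^2$. Up to a constant, the MFVI objective is $\sum_jD_{KL}(q_j\|\pi_j)+m_1m_2/2$, where $m_j$ is the mean of $q_j$. Comparison with the point mass at $(R,-R)$ shows that every minimiser has $m_1m_2\le2\log4-R^2$. Hence
$$NV^*=2R^2-m_1^2-m_2^2\le2R^2+2m_1m_2\le4\log4.$$
Let $R\to\infty$.

2. Take the single input $(1,0)$ and the prior proportional to $\exp\big(-\frac12\|\theta\|^2-\frac k2(\theta_1-\theta_2)^2\big)$. Then $V=(k+1)/(3k+2)$ and $V^*=1/(k+2)$. Let $k\to\infty$.

3. Take $P=N=1$, $x=1$ and $\pi\propto\exp(-k(|\theta|-1)_+)$ with $k\ge1$. As $k\to\infty$, $V$ tends to the variance of $N(0,1)$ conditioned on $[-1,1]$. For $q=N(m,S)$, the objective is, up to a constant,
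$$k\,\mathbb E_q(|\theta|-1)_++\tfrac12(m^2+S-\log S).$$
The second term is positive, and the value at $m=0$, $S=k^{-2}$ is at most $3/2+\log k$. So $\mathbb E_q(|\theta|-1)_+\to0$ at the optimum. For fixed $S$ this expectation is smallest at $m=0$, where it is positive and increasing in $S$. Hence $V^*=S\to0$. ∎
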